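\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Asymptotically optimal cross moment prox-functions on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross moment model of discrete choice prescribes only the mean and the covariance matrix of the utility shocks. M\"uller, Nesterov and Shikhman observed that it generates a prox-function on the simplex. We determine how good this prox-function can be. For $n$ alternatives, consider the ratio of its range to its convexity parameter in the $\|\cdot\|_1$ norm. We prove that the infimum of this ratio over all positive definite covariance matrices is $(3/2+o(1))\ln n$. For comparison, the ratio is $\ln n$ for the logit model, and at least of order $\sqrt n$ for cross moment models with uncorrelated shocks. The upper bound comes from the Gram matrix of independent Brownian bridges, corrected by a matrix of polylogarithmic rank. The matching lower bound rests on the Marchenko--Pastur equation. As an application, we find the asymptotically best constant which cross moment models give in the standard bound for the consumption cycle.
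\end{abstract}

\section{Introduction}

A first-order method on the simplex $\Delta=\{p\in\R^n_+ \mid \sum_i p_i=1\}$ sees the geometry of this set through a prox-function. Two numbers attached to this function govern the complexity bounds, so we begin with them.

\begin{definition}[Prox-function and its ratio]
A continuous function $d:\Delta\to\R$ is a prox-function if there is $\beta>0$ such that for all $p,q\in\Delta$ and $s\in[0,1]$
\[
d(sp+(1-s)q)\le s\,d(p)+(1-s)\,d(q)-\frac\beta2\, s(1-s)\|p-q\|_1^2 .
\]
The largest such $\beta$ is the convexity parameter of $d$. We call $D=\max_\Delta d-\min_\Delta d$ the range and $\kappa=D/\beta$ the ratio of $d$.
\end{definition}

After the best scaling of $d$, the error bounds of dual averaging \cite{nes09} and of smoothing \cite{nes05} are proportional to $\sqrt\kappa$. The benchmark is the negative entropy, which corresponds to the logit model and has $\kappa=\ln n$.

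M\"uller, Nesterov and Shikhman \cite{mns} obtain prox-functions as convex conjugates of the surplus functions of discrete choice models. The iterates of a method then become choice probabilities. They estimate $\beta$ for several families of models with a fully specified distribution of shocks. In \cite[Remark 2]{mns} they add one more family, the cross moment model (CMM) of \cite{mntt}, in which only the covariance matrix $\Sigma$ of the centered shocks is specified. Its conjugate is strongly convex by \cite{aln}, but, as they note, no explicit parameter was available. This leaves open whether CMM can compete with the logit model.

There are two reasons for doubt.
\begin{itemize}
\item[(a)] Second moments give little control of a maximum. The expected maximum of $n$ uncorrelated shocks with unit variance can be of order $\sqrt n$. Indeed, every diagonal $\Sigma$ has a ratio of at least this order (Example \ref{ex:diag}).
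\item[(b)] Correlation reduces the range, but it also makes the alternatives more alike, and this weakens strong convexity.
\end{itemize}

Our main result resolves this trade-off to first order. If $\kappa(\Sigma)$ denotes the ratio of the CMM prox-function, then
\begin{equation}\label{eq:main}
\inf_{\Sigma\succ0}\kappa(\Sigma)=\left(\frac32+o(1)\right)\ln n \qquad\text{as } n\to\infty .
\end{equation}
Thus, a well chosen covariance matrix improves the ratio from $\sqrt n$ to the order $\ln n$. On the other hand, no covariance matrix matches the logit model for large $n$, and the asymptotic loss is exactly $3/2$. The best lower bound known to us is $(0.8145-o(1))\ln n$, proved in \cite{sg} for arbitrary prox-functions. We know of no earlier polylogarithmic upper bound for CMM.

Section \ref{sec:model} recalls the model, and Section \ref{sec:sc} gives explicit bounds on $\beta$ for every $\Sigma\succ0$. The two halves of (\ref{eq:main}) are Theorem \ref{th:up} in Section \ref{sec:up} and Theorem \ref{th:low} in Section \ref{sec:low}. Remark \ref{rem:lit} discusses related work and the origin of our tools. Section \ref{sec:econ} applies the result to the consumption cycle of \cite{mns}.

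\medskip
{\bf Notation.} We write $e$ for the vector of ones and $e_i$ for the coordinate vectors. Inequalities, absolute values, products and quotients of vectors are componentwise. For matrices, $\preceq$ is the semidefinite order, $\|\cdot\|$ the operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letter $C$ denotes absolute constants which may change from line to line.

\section{Cross moment prox-functions on the simplex}

\subsection{Cross moment model}\label{sec:model}

Let $n\ge2$ and $\Sigma\succ0$. The surplus function of CMM is
\[
Z(u)=\sup_{\epsilon\sim(0,\Sigma)}\E\max_{1\le i\le n}(u_i+\epsilon_i),
\]
where the supremum runs over all distributions with mean zero and covariance matrix $\Sigma$. By \cite{aln}, we have $Z(u)=\max_{p\in\Delta}\langle u,p\rangle-Z^*(p)$ with
\[
Z^*(p)=-\tr\left(\Sigma^{1/2}(P-pp^T)\Sigma^{1/2}\right)^{1/2},\qquad P=\diag(p).
\]
The maximizer is the vector of CMM choice probabilities. It can be computed by semidefinite programming \cite{mntt} or by a gradient method \cite{aln}.

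Let us write $\Sigma$ as the Gram matrix of vectors $a_1,\dots,a_n$ in a Hilbert space, and set
\[
M(p)=\sum_i p_ia_ia_i^T,\qquad V(p)=M(p)-\Big(\sum_ip_ia_i\Big)\Big(\sum_ip_ia_i\Big)^T .
\]
Then $V(p)$ is the covariance operator of the points $a_i$ under $p\in\Delta$, and $Z^*(p)=-\tr V(p)^{1/2}$. This function vanishes at the vertices, so its range is
\[
D(\Sigma)=\max_{p\in\Delta}\tr V(p)^{1/2}.
\]
We denote its convexity parameter by $\beta(\Sigma)$. Replacing $\Sigma$ by $c^2\Sigma$ with $c>0$ multiplies both $D$ and $\beta$ by $c$.

It is easier to work with the uncentered function
\[
F_\Sigma(p)=\tr M(p)^{1/2}=\tr G(p)^{1/2},\qquad G(p)=P^{1/2}\Sigma P^{1/2},
\]
defined for all $\Sigma\succeq0$ and $p\in\R^n_+$. It is the nuclear norm of the matrix with columns $\sqrt{p_i}\,a_i$. Since $V\preceq M$, and by the triangle inequality,
\begin{equation}\label{eq:sub}
D(\Sigma)\le\max_\Delta F_\Sigma,\qquad F_{\Sigma+\Sigma'}\le F_\Sigma+F_{\Sigma'} .
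\end{equation}
The identity $\int_0^\infty\ln(1+s^2/t^2)\dd t=\pi s$ for $s\ge 0$ gives
\begin{equation}\label{eq:int}
F_\Sigma(p)=\frac1\pi\int_0^\infty f_t(p)\dd t,\qquad f_t(p)=\ln\det\left(I+t^{-2}M(p)\right).
\end{equation}

\subsection{Strong convexity}\label{sec:sc}

For $p>0$, $h\in\R^n$ and $t>0$ we put
\[
w=h/p,\quad W=\diag(w),\quad H=\sum_ih_ia_ia_i^T,
\]
\[
R_t=(M(p)+t^2I)^{-1},\quad L_t=G(p)(G(p)+t^2I)^{-1}.
\]
Note that $0\preceq L_t\preceq I$ and $(L_t)_{ij}=\sqrt{p_ip_j}\,a_i^TR_ta_j$. The diagonal entries of $L_t$ are known as ridge leverage scores. We measure curvature by
\[
Q_\Sigma(p,h)=-\frac{\mathrm d^2}{\mathrm ds^2}F_\Sigma(p+sh)\Big|_{s=0}.
\]

\begin{lemma}[Curvature]\label{lem:curv}
We have
\begin{equation}\label{eq:Q}
Q_\Sigma(p,h)=\frac1\pi\int_0^\infty\tr(L_tWL_tW)\dd t=\frac1\pi\int_0^\infty\tr(R_tHR_tH)\dd t .
\end{equation}
This quantity is nondecreasing in $\Sigma$ with respect to $\preceq$. It is nonincreasing and homogeneous of degree $-3/2$ in $p$.
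\end{lemma}

\begin{proof}
Whenever $p+sh\ge0$,
\begin{equation}\label{eq:det}
f_t(p+sh)-f_t(p)=\ln\det(I+sR_tH)=\ln\det(I+sL_t^{1/2}WL_t^{1/2}).
\end{equation}
Since $\|L_t\|\le\min\{1,\|G(p)\|/t^2\}$, we may differentiate (\ref{eq:int}) twice under the integral, which gives (\ref{eq:Q}). For symmetric $X$, the expression $\tr(AXAX)$ is nondecreasing in $A\succeq0$. Now $L_t$ is nondecreasing in $\Sigma$, and $R_t$ is nonincreasing in $p$. Finally, $F_\Sigma$ is homogeneous of degree $1/2$.
\end{proof}

\begin{lemma}[Criterion for strong convexity]\label{lem:crit}
Let $\eta\in[0,1)$. Suppose that $Q_\Sigma(p,h)\ge b$ whenever
\begin{equation}\label{eq:adm}
p\in\Delta,\quad p>0,\quad \langle e,h\rangle=0,\quad\|h\|_1=1,\quad \eta|h|\le p .
\end{equation}
Then $\beta(\Sigma)\ge(1-\eta)^{3/2}b$.
\end{lemma}

\begin{proof}
Let $(p,h)$ satisfy the first four conditions. With $p'=(1-\eta)p+\eta|h|$, the pair $(p',h)$ satisfies all five. By Lemma \ref{lem:curv}, for every $\gamma>0$,
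\[
Q_{\Sigma+\gamma^2ee^T}(p,h)\ge Q_\Sigma(p,h)\ge Q_\Sigma\left(\frac{p'}{1-\eta},h\right)\ge(1-\eta)^{3/2}b .
\]
Hence $\gamma-F_{\Sigma+\gamma^2ee^T}$ is strongly convex on $\Delta$ with this constant. It suffices to show that it converges pointwise to $Z^*$ as $\gamma\to\infty$.

For $p\in\Delta$ the vector $v=\sqrt p$ has unit length. The largest eigenvalue of $G(p)+\gamma^2vv^T$ lies in $[\gamma^2,\gamma^2+\|G(p)\|]$. The other eigenvalues converge to those of the compression of $G(p)$ to $v^\perp$. This compression has the same nonzero eigenvalues as
\[
\Sigma^{1/2}P^{1/2}(I-vv^T)P^{1/2}\Sigma^{1/2}=\Sigma^{1/2}(P-pp^T)\Sigma^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}[Explicit bounds on the convexity parameter]\label{th:expl}
Let $\Sigma\succ0$ and $\sigma^2=\min_i1/(\Sigma^{-1})_{ii}$. Then
\[
\frac\sigma4\le\beta(\Sigma)\le\frac12\min_{i\ne j}\sqrt{\Sigma_{ii}-2\Sigma_{ij}+\Sigma_{jj}} .
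\]
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality gives $\sigma^2x_i^2\le x^T\Sigma x$ for all $x$ and $i$. So $\Sigma\succeq\sigma^2P$ for each $p\in\Delta$. As $F_{\sigma^2P}(x)=\sigma\sum_i\sqrt{p_ix_i}$, we get for $p>0$
\[
Q_\Sigma(p,h)\ge Q_{\sigma^2P}(p,h)=\frac\sigma4\sum_i\frac{h_i^2}{p_i}\ge\frac\sigma4\|h\|_1^2 .
\]
Lemma \ref{lem:crit} with $\eta=0$ gives the lower bound. On an edge of $\Delta$ we have
\[
Z^*(se_i+(1-s)e_j)=-\|a_i-a_j\|_2\sqrt{s(1-s)} .
\]
The second derivative at $s=1/2$ is $2\|a_i-a_j\|_2$, while $\|e_i-e_j\|_1^2=4$.
\end{proof}

\begin{example}[Uncorrelated shocks]\label{ex:diag}
Let $\Sigma=\diag(\sigma_1^2,\dots,\sigma_n^2)$ with $0<\sigma_1\le\dots\le\sigma_n$. Theorem \ref{th:expl} gives $\beta\le\sigma_2/\sqrt2$. If $p$ is uniform on $\{2,\dots,n\}$, then $V(p)$ has $n-2$ eigenvalues of size at least $\sigma_2^2/(n-1)$. Therefore
\[
\kappa(\Sigma)\ge\sqrt2\,\frac{n-2}{\sqrt{n-1}} .
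\]
The order is attained, since $D(I)\le\sqrt n$ and $\beta(I)\ge1/4$.
\end{example}

\subsection{An asymptotically optimal covariance matrix}\label{sec:up}

Throughout this section $n$ is large, and
\[
t_0=(\ln n)^{-8},\qquad\eta=(\ln n)^{-1/20}.
\]
Our covariance matrix has two parts. The first provides curvature for the components of $h$ with $|h_i|\le t_0^4$, and it determines the constant $3/2$. The second handles the remaining components at a negligible cost in range.

\subsubsection{Small components}

Let $z_{ij}$, $1\le i\le n$, $j\ge1$, be independent standard normal variables. Let $\Sigma^0$ be the Gram matrix of
\[
a_i=\left(z_{i1},\frac{z_{i2}}2,\frac{z_{i3}}3,\dots\right),\qquad i=1,\dots,n .
\]
It is almost surely positive definite. By the Karhunen--Lo\`eve expansion, it is $\pi^2$ times the Gram matrix in $L^2[0,1]$ of $n$ independent Brownian bridges. We will compare the corresponding function $f_t$ with the deterministic function
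\begin{equation}\label{eq:phi}
\varphi_t(p)=\inf_{\delta>0}\left\{\sum_i\ln(1+\delta p_i)+\frac{\pi^2}{4t^2\delta}\right\}.
\end{equation}

\begin{lemma}[Curvature of the deterministic model]\label{lem:det}
Let $p\in\Delta$, $p>0$. The infimum in (\ref{eq:phi}) is attained at a unique $\delta=\delta(t)$. With $\lambda_i(t)=\delta p_i/(1+\delta p_i)$, every $h\in\R^n$ satisfies
\[
\frac1\pi\int_0^{t_0}\sum_i\frac{h_i^2}{p_i^2}\,\lambda_i(t)^2\dd t\ge\frac23\|h\|_1^2-Ct_0^{-3}\|h\|_2^2 .
\]
\end{lemma}

\begin{proof}
Put $u_i=1/(1+\delta p_i)=1-\lambda_i$ and $g=\sum_ip_iu_i$. The optimality condition is
\[
\delta^2g=\frac{\pi^2}{4t^2}.
\]
Its left-hand side increases strictly from $0$ to $\infty$ with $\delta$. So the minimizer is unique, and as $t$ runs through $(0,\infty)$, each $u_i$ and $g$ increase from $0$ to $1$. Since $2t\lambda_i/\pi=p_iu_i/\sqrt g$, we have
\[
\frac1\pi\int_0^\infty\lambda_i^2\dd t=\frac1\pi\int_0^12t\lambda_i\dd\lambda_i=p_ic_i,\qquad\text{where } c_i=\int_0^1\frac{u_i}{\sqrt g}\dd u_i .
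\]
By the Cauchy--Schwarz inequality, $c_i\int_0^1\sqrt g\dd u_i\ge\big(\int_0^1\sqrt u\dd u\big)^2=4/9$. Hence
\[
\sum_i\frac{p_i}{c_i}\le\frac94\sum_ip_i\int_0^1\sqrt g\dd u_i=\frac94\int_0^1\sqrt g\dd g=\frac32 .
\]
A second application gives $\sum_ih_i^2c_i/p_i\ge\frac23\|h\|_1^2$. This bounds the integral over $(0,\infty)$.

To remove the part $t>t_0$, note that $g\ge1/(1+\delta)$. The optimality condition then yields $\lambda_i/p_i\le\delta\le C(t^{-1}+t^{-2})$. So this part is at most $Ct_0^{-3}\|h\|_2^2$.
\end{proof}

We will use Gaussian concentration \cite[Chapter 5]{blm}: a $\Lambda$-Lipschitz function $X$ of independent standard normal variables satisfies
\begin{equation}\label{eq:conc}
\E\exp\left(s(X-\E X)\right)\le\exp(s^2\Lambda^2/2)\qquad\text{for all } s\in\R .
\end{equation}
Our functions depend on countably many variables. They are increasing limits of their truncations to finitely many coordinates $j$, so (\ref{eq:conc}) applies to them.

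\begin{lemma}[Uniform approximation]\label{lem:unif}
For $0<t\le t_0$ we have
\[
\E\sup_{p\in\Delta}|f_t(p)-\varphi_t(p)|\le Ct^{-15/16}.
\]
\end{lemma}

\begin{proof}
Set $J=\lceil t^{-7/8}\rceil$ and $\theta=t^{11/8}$. Then $\ln n\le t^{-1/8}\le J$ and $\theta\le1/J$. Let $\hat a_i$ be $a_i$ without its first $J$ coordinates, and let $\hat f$ be the function $f_t$ for these vectors. The norm $\|\hat a_i\|_2$ is $(1/J)$-Lipschitz in $z$, with mean at most $J^{-1/2}$. So (\ref{eq:conc}) gives
\[
\E\max_i\|\hat a_i\|_2^4\le CJ^{-2},\qquad\text{and likewise}\quad\E\max_i\|a_i\|_2^2\le C\ln n .
\]

{\it Step 1: truncation.} For $p\in\Delta$, let $\hat p$ arise by setting to zero the entries larger than $1/J$. There are at most $J$ of them. By interlacing, deleting a row or a column of a matrix $Y$ lowers $\ln\det(I+YY^T)$ by an amount between $0$ and $\ln(1+\|Y\|^2)$. Thus
\[
0\le f_t(p)-\hat f(\hat p)\le2J\ln\left(1+t^{-2}\max_i\|a_i\|_2^2\right).
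\]
Replacing $\delta$ by $\min\{\delta,t^{-2}\}$ in (\ref{eq:phi}) shows that
\[
0\le\varphi_t(p)-\varphi_t(\hat p)\le J\ln(1+t^{-2})+\pi^2/4 .
\]
Both bounds have expectation at most $CJ\ln(1/t)\le Ct^{-15/16}$. It remains to compare $\hat f$ and $\varphi_t$ on the set $B=\{p\in[0,1/J]^n\mid\|p\|_1\le1\}$.

{\it Step 2: fluctuations.} Let $q\in[0,2/J]^n$. Then $\hat f(q)=\ln\det(I+YY^T)$ with $Y_{ji}=\sqrt{q_i}z_{ij}/(tj)$, $j>J$. The gradient in $Y$ is $2(I+YY^T)^{-1}Y$. Its operator norm, and hence the length of each of its rows, is at most $1$. Therefore $\hat f(q)$ is Lipschitz in $z$ with constant
\[
\frac1t\Big(\frac2J\sum_{j>J}\frac1{j^2}\Big)^{1/2}\le\Lambda:=\sqrt2\,t^{-1/8}.
\]
Consider the grid $\Gamma=\theta\mathbb Z^n\cap[0,2/J]^n$ and the variable
\[
X=\max_{q\in\Gamma}\frac{|\hat f(q)-\E\hat f(q)|}{\sqrt{1+\|q\|_1/\theta}} .
\]
At most $n^r$ grid points have $\|q\|_1=r\theta$. By (\ref{eq:conc}),
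\[
\mathbb P(X>\Lambda x)\le2\sum_{r\ge0}n^r\exp\left(-(r+1)x^2/2\right),
\]
and so $\E X\le C\Lambda\sqrt{\ln n}\le Ct^{-3/16}$.

Given $p\in B$, round its entries independently and without bias to neighboring multiples of $\theta$. This gives a random $q\in\Gamma$ whose $i$-th entry has variance at most $\theta p_i$. On $\R^n_+$ we have $|\partial^2\hat f/\partial p_i^2|\le t^{-4}\|\hat a_i\|_2^4$. Rounding one entry at a time, we obtain
\[
|\E_q\hat f(q)-\hat f(p)|\le\tfrac12\theta t^{-4}\max_i\|\hat a_i\|_2^4 .
\]
We use this bound together with its expectation over $z$. Since $\E_q\|q\|_1\le1$, it follows that
\[
\E\sup_{p\in B}|\hat f(p)-\E\hat f(p)|\le\sqrt{1+1/\theta}\;\E X+C\theta t^{-4}J^{-2}\le Ct^{-7/8}.
\]

{\it Step 3: the mean.} Fix $p\in B$, and write $\varphi=\varphi_t(p)$. From $\ln(1+x)\le x$ we get $0\le\varphi\le\pi/t$. By Jensen's inequality and (\ref{eq:conc}), the number
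\[
\psi=-2\ln\E\exp(-\hat f(p)/2)
\]
differs from $\E\hat f(p)$ by at most $\Lambda^2/4\le t^{-1/4}$.

Let $\xi\in\R^n$ be an independent standard normal vector, and put $y=t^{-1}(\sum_ip_i\xi_i^2)^{1/2}$. We write $\det(I+Y^TY)^{-1/2}=\E_\xi\exp(-\|Y\xi\|_2^2/2)$ and integrate over $z$ first. Given $\xi$, the entries of $Y\xi$ are independent normal variables with variances $y^2/j^2$. Hence
\[
\exp(-\psi/2)=\E\exp(-S/2),\qquad S=\sum_{j>J}\ln(1+y^2/j^2).
\]
Let $\varepsilon=t^{1/16}$ and $c=1-\varepsilon$. Comparing the sum with an integral and using $\ln(1+x^2)\le2\sqrt x$, we find
\begin{equation}\label{eq:S}
\pi y\ge S\ge\pi y-4\sqrt{(J+1)y}\ge c\pi y-2(J+1)/\varepsilon .
\end{equation}
For every $\delta>0$,
\[
\pi y\le\delta t^2y^2+\frac{\pi^2}{4t^2\delta},\qquad\E\exp(-\delta t^2y^2/2)=\prod_i(1+\delta p_i)^{-1/2}.
\]
This proves $\psi\le\varphi$.

For the converse, let $\delta_r=c^2\pi^2/(2rt^2)$ for $r=1,2,\dots$ Then
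\[
\delta_rt^2y^2+\frac r2=c\pi y+\frac{(c\pi y-r)^2}{2r},
\]
and the last term is at most $1/2$ for some $r$. Moreover, $r/2=c^2\pi^2/(4t^2\delta_r)$. Consequently,
\begin{align*}
\E\exp(-c\pi y/2)&\le C\sum_{r\ge1}\exp(-r/4)\prod_i(1+\delta_rp_i)^{-1/2}\\
&\le C\sum_{r\ge1}\min\left\{\exp(-r/4),\exp(-c^2\varphi/2)\right\}\le C(1+\varphi)\exp(-c^2\varphi/2).
\end{align*}
Together with (\ref{eq:S}), this gives
\[
\psi\ge c^2\varphi-2\ln\left(C(1+\varphi)\right)-2(J+1)/\varepsilon\ge\varphi-Ct^{-15/16}.\qedhere
\]
\end{proof}

\begin{lemma}[Range]\label{lem:range}
We have $\E\,(\max_\Delta F_{\Sigma^0}-\ln n)_+\le C\sqrt{\ln n}\,\ln\ln n$.
\end{lemma}

\begin{proof}
Let $r=\lceil\ln n\rceil$. We split the rows of the matrix $(\sqrt{p_i}z_{ij}/j)_{j,i}$ into three groups and bound their nuclear norms. For $j\le r$ we add the lengths of the rows. For $r<j\le n$ we factor out $\diag(j^{-1/2})$ and multiply the Frobenius norms of the two factors. The remaining block has rank at most $n$. For all $p\in\Delta$ this yields
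\[
F_{\Sigma^0}(p)\le\sum_{j\le r}\frac{\max_i|z_{ij}|}j+\sqrt{\ln n}\,\max_i\Big(\sum_{r<j\le n}\frac{z_{ij}^2}j\Big)^{1/2}+\sqrt n\,\max_i\Big(\sum_{j>n}\frac{z_{ij}^2}{j^2}\Big)^{1/2}.
\]
By (\ref{eq:conc}), the first term has mean at most $C\sqrt{\ln n}\ln\ln n$, and the third has mean at most $C$. The variables under the second maximum have mean at most $\sqrt{\ln n}$ and are $r^{-1/2}$-Lipschitz. So the expected excess of their maximum over $\sqrt{\ln n}$ is at most $C$.
\end{proof}

\subsubsection{Large components}

\begin{lemma}[Low-rank correction]\label{lem:corr}
There is a matrix $\Sigma^1\succeq0$ of rank at most $(\ln n)^C$ with $\max_\Delta F_{\Sigma^1}\le C\sqrt{\ln n}\ln\ln n$ such that all $(p,h)$ in (\ref{eq:adm}) satisfy
\[
Q_{\Sigma^1}(p,h)\ge\frac\eta{192\pi}\Big(\sum_{i:\,|h_i|>t_0^4}|h_i|\Big)^3 .
\]
\end{lemma}

\begin{proof}
Let $r$ run through the numbers $1,4,16,\dots$ not exceeding $48/(\eta t_0^4)$. There are at most $C\ln\ln n$ of them. For each $r$ there exist unit vectors $x_1^r,\dots,x_n^r$ in dimension $\lceil4r\ln n\rceil$ with
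\[
\langle x_i^r,x_j^r\rangle^2\le1/r\qquad\text{for } i\ne j .
\]
Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors violates this with probability at most $2/n^2$. Let $a_i$ now be the concatenation of the vectors $r^{-1/2}x_i^r$, and let $\Sigma^1$ be their Gram matrix. Each block contributes at most $(\lceil4r\ln n\rceil/r)^{1/2}$ to the nuclear norm $F_{\Sigma^1}(p)$. This proves the bounds on the rank and on $F_{\Sigma^1}$.

Fix $i$ with $|h_i|>t_0^4$, and choose $r=r_i$ with $12\le\eta|h_i|r<48$. Let $t\le1/r$, and write $L=L_t$ and $\ell=L_{ii}$. Let $v$ be equal to $\sqrt r\,x_i^r$ in block $r$ and zero elsewhere. Then
\[
\langle v,a_i\rangle=1,\qquad v^T(M(p)+t^2I)v\le p_i+2/r .
\]
By the Cauchy--Schwarz inequality, $\ell=p_ia_i^TR_ta_i\ge p_i/(p_i+2/r)$. Hence $1-\ell\le2/(rp_i)\le\eta|w_i|/6$. From $L^2\preceq L$ we get $\sum_{j\ne i}L_{ij}^2\le\ell-\ell^2$. Since all $|w_j|\le1/\eta$,
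\[
|(LWL)_{ii}|\ge|w_i|\ell^2-\frac{\ell-\ell^2}\eta\ge|w_i|-\frac{3(1-\ell)}\eta\ge\frac{|w_i|}2 .
\]
For every $t$ we have $\tr(LWLW)=\|L^{1/2}WL^{1/2}\|_F^2\ge\sum_i(LWL)_{ii}^2$. Thus (\ref{eq:Q}) gives
\[
Q_{\Sigma^1}(p,h)\ge\frac1\pi\sum_{i:\,|h_i|>t_0^4}\frac{w_i^2}{4r_i}\ge\frac\eta{192\pi}\sum_{i:\,|h_i|>t_0^4}\frac{|h_i|^3}{p_i^2}.
\]
H\"older's inequality and $\sum_ip_i=1$ complete the proof.
\end{proof}

We now combine the two parts.

\begin{theorem}[Upper bound]\label{th:up}
Let $\Sigma=\Sigma^0+(192\pi\eta^{-4})^2\,\Sigma^1$. With probability tending to one as $n\to\infty$, we have $\Sigma\succ0$ and
\[
D(\Sigma)\le(1+C\eta)\ln n,\qquad\beta(\Sigma)\ge\frac23-C\eta .
\]
In particular, $\inf_{\Sigma\succ0}\kappa(\Sigma)\le\frac32\ln n+O\left((\ln n)^{19/20}\right)$.
\end{theorem}

\begin{proof}
Let $f_t$ and $L_t$ refer to $\Sigma^0$. By Lemma \ref{lem:unif}, the variable
\[
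\mathcal E=\int_0^{t_0}\sup_\Delta|f_t-\varphi_t|\dd t
\]
has mean at most $Ct_0^{1/16}=C\eta^{10}$. By Markov's inequality and Lemma \ref{lem:range}, with probability tending to one,
\[
\mathcal E\le\eta^5,\qquad\max_\Delta F_{\Sigma^0}\le(1+\eta)\ln n .
\]
Fix such a realization with $\Sigma^0\succ0$. By (\ref{eq:sub}), the correction adds at most $C(\ln n)^{7/10}\ln\ln n$ to this bound. This proves the estimate of $D(\Sigma)$.

Let $(p,h)$ satisfy (\ref{eq:adm}). If the components with $|h_i|>t_0^4$ have total absolute value at least $\eta$, then Lemmas \ref{lem:curv} and \ref{lem:corr} give $Q_\Sigma(p,h)\ge1$.

Otherwise, let $\hat h$ arise from $h$ by setting these components to zero. Then $\|\hat h\|_1\ge1-\eta$ and $\|\hat h\|_2^2\le t_0^4$. Take $s=\eta^2$, so that $p\pm sh\in\Delta$ and $\|sW\|\le\eta$. By (\ref{eq:det}) and $-\ln(1-x)\le x/(1-x)$,
\[
2f_t(p)-f_t(p+sh)-f_t(p-sh)\le\frac{s^2}{1-\eta^2}\tr(L_tWL_tW).
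\]
On the other hand, we may insert the minimizer $\delta(t)$ for $p$ into the definition of $\varphi_t(p\pm sh)$. This gives
\[
2\varphi_t(p)-\varphi_t(p+sh)-\varphi_t(p-sh)\ge-\sum_i\ln\left(1-s^2w_i^2\lambda_i^2\right)\ge s^2\sum_i\frac{\hat h_i^2}{p_i^2}\lambda_i^2 .
\]
We integrate both inequalities over $(0,t_0)$ and apply Lemma \ref{lem:det} to $\hat h$:
\[
\frac{Q_{\Sigma^0}(p,h)}{1-\eta^2}\ge\frac23(1-\eta)^2-Ct_0-\frac{4\mathcal E}{\pi s^2}\ge\frac23-C\eta .
\]
So $Q_\Sigma(p,h)\ge\frac23-C\eta$ in both cases, and Lemma \ref{lem:crit} applies.
\end{proof}

\subsection{A lower bound for all covariance matrices}\label{sec:low}

We test strong convexity at the empirical distribution of a random sample of alternatives, in a direction with random signs. The curvature there is controlled by the leverage scores of the sample. For an arbitrary $\Sigma$ these scores can be very uneven. We therefore sample from a specially chosen distribution, under which they are asymptotically equal and can be computed.

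\begin{assumption}\label{ass}
For some $\rho\le3/2$ and infinitely many $n$ we are given $\Sigma\succ0$ with $\beta(\Sigma)=1$ and $D(\Sigma)\le\rho\ln n$.
\end{assumption}

We will show that this forces $\rho=3/2$. Assumption \ref{ass} is in force in Lemmas \ref{lem:reg}--\ref{lem:test}. All limits are taken along the given sequence of $n$, and the $O$- and $o$-terms may depend on the parameters declared fixed.

A common translation of the points $a_i$ does not change $Z^*$. We may thus assume $\sum_ia_i=0$, and we let $f_t$ refer to the translated points. Then $M(e/n)=V(e/n)$, so that
\begin{equation}\label{eq:budget}
\int_0^\infty f_t(e/n)\dd t\le\pi\rho\ln n .
\end{equation}
Fix $\alpha\in(0,1/8]$, and put
\[
\Omega(\tau)=\min\{\tau,1/\tau\}^\alpha,\qquad\rho_\alpha=\rho\,\frac{1+\alpha}{1-3\alpha}.
\]

\subsubsection{A regular distribution of alternatives}

Given a scale $m>0$ and $\mu\in\Delta$, let $b$ be the random vector equal to $ma_i$ with probability $\mu_i$. We denote the eigenvalues of $B=\E\,bb^T$ by $s_j^2$, where $s_j\ge 0$, and set
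\[
\nu(\tau)=\frac1m\sum_j\frac{s_j^2}{s_j^2+\tau^2},\qquad\tau>0 .
\]
For $K>1$, let $\Pi_K$ be the spectral projector of $B$ corresponding to $1/K\le s_j\le K$.

\begin{lemma}[Regularization]\label{lem:reg}
For all large $n$ in the sequence, one can choose $m$ and $\mu$ such that:
\begin{itemize}
\item[(R1)] $m\ge n^\alpha$ and $m\max_i\mu_i\le n^{-\alpha}$.
\item[(R2)] $\displaystyle\int_0^\infty\Omega\,\nu\dd\tau\le\frac{\pi\rho_\alpha}\alpha$, and $\displaystyle\nu(\tau)\le\frac{10}{\alpha\tau\Omega(\tau)}$ for all $\tau>0$.
\item[(R3)] For every fixed $K>1$, the vector $x=\Pi_Kb$ satisfies
\[
\sup_{\|A\|\le1}\E\left|x^TAx-\E\,x^TAx\right|=o(m).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider the continuous nonnegative functions
\[
\Phi_m(p)=\int_0^\infty\Omega(mt)f_t(p)\dd t .
\]
We have $\int_0^\infty\Omega(mt)\dd m/m=2/\alpha$. By (\ref{eq:budget}), there is $m\in[n^\alpha,n^{1-2\alpha}]$ with
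\[
\Phi_m(e/n)\le\frac{2\pi\rho}{\alpha(1-3\alpha)} .
\]
Fix this $m$ and write $\Phi=\Phi_m$. For $0\le r\le\lfloor\alpha\log_2n\rfloor$ let
\[
\phi_r=\min\{\Phi(p)\mid p\in\Delta,\ \max_ip_i\le2^r/n\}.
\]
These numbers are nonnegative and nonincreasing, and $\phi_0=\Phi(e/n)=O(1)$. So two consecutive ones satisfy $\phi_r-\phi_{r+1}=O(1/\ln n)$. Let $\mu$ be a minimizer for $\phi_r$. Then (R1) holds.

With $t=\tau/m$ we have $f_t(\mu)=2m\int_\tau^\infty\nu(x)\dd x/x$. Moreover, $\int_0^x\Omega\dd\tau\ge x\Omega(x)/(1+\alpha)$, since $\Omega(\tau)\ge\Omega(x)(\tau/x)^\alpha$ for $\tau\le x$. Hence
\[
\Phi(e/n)\ge\Phi(\mu)=\int_0^\infty\frac{2\nu(x)}x\int_0^x\Omega(\tau)\dd\tau\dd x\ge\frac2{1+\alpha}\int_0^\infty\Omega\,\nu\dd x .
\]
This is the first part of (R2). As $\nu$ is nonincreasing, it implies $\nu(\tau)\tau\Omega(\tau)\le(1+\alpha)\pi\rho_\alpha/\alpha\le10/\alpha$.

For (R3), write $\Pi=\Pi_K$ and fix $A$ with $\|A\|\le1$. Let $\zeta$ be the sign of $x^TAx-\E\,x^TAx$, regarded as a function of the alternative. Put $w=(\zeta-\E\zeta)/2$ and $H=\E\,wbb^T$. Then
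\[
\E\left|x^TAx-\E\,x^TAx\right|=2\tr(A\Pi H\Pi)\le2\sqrt{\operatorname{rank}\Pi}\;\|\Pi H\Pi\|_F .
\]
By (R2), $\operatorname{rank}\Pi\le2m\nu(1/K)=O(m)$. The vectors $\mu\pm\mu w$ are feasible for $\phi_{r+1}$, because $|w_i|\le1$ and $\E w=0$. Let $R=(B+\tau^2I)^{-1}$. Using $-\ln(1-s^2)\ge s^2$ for the eigenvalues of $R^{1/2}HR^{1/2}$, and then $R\succeq\Pi/(K^2+\tau^2)$, we obtain
\begin{align*}
2(\phi_r-\phi_{r+1})&\ge2\Phi(\mu)-\Phi(\mu+\mu w)-\Phi(\mu-\mu w)\\
&\ge\frac1m\int_0^\infty\Omega(\tau)\tr(RHRH)\dd\tau\ge\frac{\|\Pi H\Pi\|_F^2}m\int_0^\infty\frac{\Omega(\tau)\dd\tau}{(K^2+\tau^2)^2}.
\end{align*}
Thus $\|\Pi H\Pi\|_F^2=o(m)$ uniformly in $A$, and (R3) follows.
\end{proof}

\subsubsection{Curvature at a random sample}

Fix $y>0$ and let $k=\lceil ym\rceil$. We draw $k$ alternatives independently from $\mu$, and denote the corresponding copies of $b$ by $b_1,\dots,b_k$. Let $G$ be their Gram matrix divided by $k$. Let $\ell_i(\tau)$ be the diagonal entries of $L=G(G+\tau^2I)^{-1}$. Since $X\mapsto\tr X(X+\tau^2I)^{-1}$ is concave, Jensen's inequality for $X=\frac1k\sum_ib_ib_i^T$ gives
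\begin{equation}\label{eq:jensen}
\E\,\ell_1(\tau)=\frac1k\,\E\tr L\le\frac{\nu(\tau)}y .
\end{equation}
Let $\lambda(\tau)\in[0,1)$ be the solution of
\begin{equation}\label{eq:mp}
y\lambda-\nu\left(\frac\tau{\sqrt{1-\lambda}}\right)=0 .
\end{equation}
It exists and is unique, since the left-hand side increases from $-\nu(\tau)$ to $y$ with slope at least $y$. Equation (\ref{eq:mp}) is a form of the Marchenko--Pastur equation.

\begin{lemma}[Leverage scores]\label{lem:mp}
For all fixed $y,\tau>0$ we have $\E|\ell_1(\tau)-\lambda(\tau)|\to0$.
\end{lemma}

\begin{proof}
Fix $K>1$, and write $\nu=\nu_{\rm in}+\nu_{\rm out}$, where $\nu_{\rm in}$ collects the terms with $1/K\le s_j\le K$. Put
\[
x_i=\frac{\Pi_Kb_i}{\tau\sqrt k},\qquad S=\frac{\Pi_KB}{\tau^2},\qquad R=\Big(I+\sum_{i=1}^kx_ix_i^T\Big)^{-1},\qquad\hat\ell_i=x_i^TRx_i .
\]
Then $\E\,x_1x_1^T=S/k$, $\|S\|=O(1)$ and $\tr S=O(k)$. Let $R_1$ be defined as $R$, but without $x_1$. The matrix $R_1-R$ has rank at most one and norm at most one. By the Sherman--Morrison formula,
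\[
\hat\ell_1=\frac{x_1^TR_1x_1}{1+x_1^TR_1x_1},\qquad Rx_1=(1-\hat\ell_1)R_1x_1 .
\]
As $R_1$ is independent of $x_1$, property (R3) gives, uniformly over deterministic $A$ with $\|A\|\le1$,
\begin{equation}\label{eq:qf}
\E\left|x_1^TAR_1x_1-\tfrac1k\tr(SAR)\right|\to0 .
\end{equation}
Replacing one sample point changes $\tr(SR)/k$ by $O(1/k)$. By the Efron--Stein inequality \cite[Chapter 3]{blm}, its variance is $O(1/k)$. Let $r$ be its mean and $l=r/(1+r)$. Then (\ref{eq:qf}) with $A=I$ shows that $\E|\hat\ell_1-l|\to0$.

Now take $A=(I+(1-l)S)^{-1}$. From $A-R=R\left(\sum_ix_ix_i^T-(1-l)S\right)A$ we get
\[
\frac1k\,\E\tr(A-R)=\E\left[(1-\hat\ell_1)\,x_1^TAR_1x_1\right]-\frac{1-l}k\,\E\tr(SAR).
\]
This tends to zero by (\ref{eq:qf}), because $\tr(SAR)/k$ is bounded. We also have $\tr(I-R)=\sum_i\hat\ell_i$ and $\tr(I-A)=m\nu_{\rm in}(\tau/\sqrt{1-l})$. Therefore
\[
yl-\nu_{\rm in}\left(\frac\tau{\sqrt{1-l}}\right)\to0 .
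\]
Since $\nu_{\rm out}$ is nonincreasing, comparison with (\ref{eq:mp}) yields $|l-\lambda(\tau)|\le\nu_{\rm out}(\tau)/y+o(1)$.

It remains to remove the projector. Write $G=G_{\rm in}+G_{\rm out}$ according to $b_i=\Pi_Kb_i+(I-\Pi_K)b_i$, and define $L_{\rm in}$ and $L_{\rm out}$ from these matrices. The diagonal entries of $L_{\rm in}$ are the $\hat\ell_i$. We have $L\succeq L_{\rm in}$ and
\[
\tr L=\tr G_{\rm in}(G+\tau^2I)^{-1}+\tr G_{\rm out}(G+\tau^2I)^{-1}\le\tr L_{\rm in}+\tr L_{\rm out}.
\]
As in (\ref{eq:jensen}), it follows that $\E|\ell_1-\hat\ell_1|\le\nu_{\rm out}(\tau)/y$. Altogether,
\[
\E|\ell_1(\tau)-\lambda(\tau)|\le2\nu_{\rm out}(\tau)/y+o(1).
\]
Finally, by treating $s_j>K$ and $s_j<1/K$ separately and using (R2), we find
\[
\nu_{\rm out}(\tau)\le2\nu(K)+\frac{2\nu(1/K)}{K^2\tau^2}\le\frac{20}\alpha\left(1+\tau^{-2}\right)K^{\alpha-1}.
\]
We let first $n\to\infty$ and then $K\to\infty$.
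\end{proof}

The next lemma is where $\beta(\Sigma)=1$ is used.

\begin{lemma}[Random direction]\label{lem:test}
For every fixed $y>0$ we have
\[
\liminf_{n\to\infty}\ \frac y\pi\int_0^\infty\lambda(\tau)^2\dd\tau\ge1 .
\]
\end{lemma}

\begin{proof}
Let $\tilde b_i=b_i-\frac1k\sum_jb_j$, and define $\tilde G$, $\tilde L$, $\tilde\ell_i$ from these centered vectors. The matrix $\tilde G-G$ has rank at most two. Hence so has $\tilde L-L$, whose norm is at most one. It follows that $\sum_i|\tilde\ell_i-\ell_i|\le2$, and Lemma \ref{lem:mp} holds for $\tilde\ell_1$. So does the bound (\ref{eq:jensen}), because
\[
\tilde V:=\frac1k\sum_i\tilde b_i\tilde b_i^T\preceq\frac1k\sum_ib_ib_i^T .
\]

Fix the sample, and let $p\in\Delta$ be its empirical distribution. Let $T\subseteq\{1,\dots,k\}$ be a set of even size $g\ge2$ whose positions carry distinct alternatives. Take signs $w_i=\pm1$, $i\in T$, with sum zero. Let $h$ have the entry $w_i/k$ at the alternative in position $i\in T$, and zeros elsewhere. Then $\|h\|_1=g/k$. For $|s|<1$ we have $p+sh\in\Delta$ and
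\[
Z^*(p+sh)=-\frac1m\tr\left(\tilde V+sH-s^2vv^T\right)^{1/2},
\]
where $H=\frac1k\sum_{i\in T}w_i\tilde b_i\tilde b_i^T$ and $v=\frac1k\sum_{i\in T}w_i\tilde b_i$. These matrices act on the range of $\tilde V$, so the expression is smooth near $s=0$. We differentiate it as in Lemma \ref{lem:curv}, now with $R=(\tilde V+\tau^2I)^{-1}$. Strong convexity gives
\begin{align*}
\frac{g^2}{k^2}&\le\frac1{\pi m}\int_0^\infty\left(\tr(RHRH)+2v^TRv\right)\dd\tau\\
&=\frac1{\pi m}\int_0^\infty\sum_{i,j\in T}w_iw_j\left(\tilde L_{ij}^2+\frac2k\tilde L_{ij}\right)\dd\tau .
\end{align*}
The matrix with the entries in the last bracket is positive semidefinite by the Schur product theorem. The average of $ww^T$ over all admissible signs is at most $\frac g{g-1}I$. Moreover, $\int_0^\infty\tr\tilde L\dd\tau=\frac\pi2\tr\tilde V^{1/2}\le\frac\pi2mD(\Sigma)$. Averaging over the signs therefore yields
\begin{equation}\label{eq:test}
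\frac{g(g-1)}{k^2}\le\frac1{\pi m}\sum_{i\in T}\int_0^\infty\tilde\ell_i(\tau)^2\dd\tau+\frac{D(\Sigma)}k .
\end{equation}
This also holds for $g=0$. The last term tends to zero by (R1).

We choose $T$ so that large $\tau$ contribute little. Fix $\varepsilon\in(0,1)$. By (\ref{eq:jensen}) and (R2), there is $U>1$, independent of $n$, such that
\[
X_i=\int_U^\infty\frac{\tilde\ell_i(\tau)}{\sqrt\tau}\dd\tau\qquad\text{satisfies}\qquad\E X_i\le\varepsilon^2 .
\]
The function $\tilde\ell_i$ is nonincreasing. For $\tau\ge4U$, integration over $[\tau/4,\tau]$ thus gives $X_i\ge\sqrt\tau\,\tilde\ell_i(\tau)$. Hence $\int_{4U}^\infty\tilde\ell_i^2\dd\tau\le X_i^2$.

Let $T$ consist of the positions $i$ with $X_i\le\varepsilon$ whose alternative occurs only once in the sample. If their number is odd, we drop one of them. By Markov's inequality and (R1),
\[
\E\,g/k\ge1-\varepsilon-k\max_i\mu_i-1/k=1-\varepsilon-o(1).
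\]
Taking expectations in (\ref{eq:test}), we arrive at
\[
(1-\varepsilon)^2\le\frac y\pi\left(\int_0^{4U}\E\,\tilde\ell_1(\tau)^2\dd\tau+\varepsilon^2\right)+o(1).
\]
By Lemma \ref{lem:mp} and dominated convergence, we may replace $\E\,\tilde\ell_1^2$ by $\lambda^2$ in this integral. Since $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

It remains to average over the sample size.

\begin{theorem}[Lower bound]\label{th:low}
For every $\rho<3/2$ there is $n_0$ such that for all $n\ge n_0$ and all positive definite $\Sigma\in\R^{n\times n}$ we have $\kappa(\Sigma)>\rho\ln n$.
\end{theorem}

\begin{proof}
Otherwise, after scaling, Assumption \ref{ass} holds with this $\rho$. For $z>0$, let $\chi(z)$ be the length of the interval $\{\tau>0\mid\nu(\tau)>z\}$. By (\ref{eq:mp}), for $l\in(0,1)$ we have $\lambda(\tau)>l$ if and only if $\tau<\sqrt{1-l}\,\chi(yl)$. Hence
\[
\int_0^\infty\lambda(\tau)^2\dd\tau=\int_0^12l\sqrt{1-l}\,\chi(yl)\dd l .
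\]
Let $\gamma=\alpha/(1-\alpha)$ and $\omega(y)=\min\{y,1/y\}^\gamma$. We integrate the inequality of Lemma \ref{lem:test} against $\omega(y)\dd y/y$, a measure of total mass $2/\gamma$. Then we apply Fatou's lemma, substitute $z=yl$, and use $\omega(z/l)\le l^{-\gamma}\omega(z)$. The result is
\begin{equation}\label{eq:fatou}
\frac2\gamma\le\frac2\pi\int_0^1l^{-\gamma}\sqrt{1-l}\dd l\;\cdot\;\liminf_{n\to\infty}\int_0^\infty\chi(z)\omega(z)\dd z .
\end{equation}
The last integral is the integral of $\omega(z)$ over the region $\{(z,\tau)\mid0<z<\nu(\tau)\}$. The part with $z\tau\le\alpha$ contributes at most $2\alpha/\gamma\le2$. On the remaining part, (R2) gives $\alpha<z\tau<10/(\alpha\Omega(\tau))$. There, since $\gamma(1-\alpha)=\alpha$,
\[
\omega(z)\le\omega(\tau)\max\left\{z\tau,\frac1{z\tau}\right\}^\gamma\le\left(\frac{10}\alpha\right)^\gamma\frac{\omega(\tau)}{\Omega(\tau)^\gamma}=\left(\frac{10}\alpha\right)^\gamma\Omega(\tau).
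\]
By the first part of (R2), the remaining part contributes at most $(10/\alpha)^\gamma\pi\rho_\alpha/\alpha$. So (\ref{eq:fatou}) implies
\[
1\le\int_0^1l^{-\gamma}\sqrt{1-l}\dd l\cdot\left(\frac{2\gamma}\pi+\left(\frac{10}\alpha\right)^\gamma\frac{\rho_\alpha}{1-\alpha}\right).
\]
This holds for every $\alpha\in(0,1/8]$. As $\alpha\to0$, the right-hand side tends to $\rho\int_0^1\sqrt{1-l}\dd l=\frac23\rho<1$, a contradiction.
\end{proof}

Theorems \ref{th:up} and \ref{th:low} together prove (\ref{eq:main}).

\begin{remark}[Related work]\label{rem:lit}
The formula for $Z^*$ and its strong convexity in the Euclidean norm are due to Ahipasaoglu, Li and Natarajan \cite{aln}. Bhatia, Jain and Lim \cite{bjl} use integral representations like (\ref{eq:Q}) to prove strong convexity of related trace functions under bounds on the spectrum. If the full marginal distributions of the shocks are prescribed instead of two moments, the conjugate is separable, and exponential marginals reproduce the entropy \cite{nst}. The lower bound of Samakhoana and Grimmer \cite{sg} also examines uniform distributions on sets of many sizes. Since it applies to the entropy as well, such a bound cannot exceed $\ln n$.

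Several tools above are borrowed. The function (\ref{eq:phi}) is a deterministic equivalent of a log-determinant in the spirit of \cite{hln}. Lemma \ref{lem:unif} makes the approximation uniform over the simplex, and its rounding step follows Maurey's empirical method \cite{pis}. The choice of $\mu$ in Lemma \ref{lem:reg} is an energy increment argument, as in regularity lemmas \cite{fk}. That concentration of quadratic forms implies the equation of Marchenko and Pastur \cite{mp} is known from \cite{bz,yas}, and Lemma \ref{lem:mp} adapts the standard resolvent proof. What Lemma \ref{lem:reg} adds is that this concentration can be enforced for every CMM of logarithmic range.
\end{remark}

\section{Economic application}\label{sec:econ}

We return to the consumption cycle of \cite[Section 3]{mns}. A consumer spends a budget on finitely many goods and cares about $n$ qualities. Let $g_j\in\R^n$ list the amounts of the qualities, relative to their standards, obtained by spending the whole budget on good $j$. Set $g_{\max}=\max_j\|g_j\|_\infty>0$.

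With CMM, the cycle starts from the minimizer $p^0$ of $Z^*$ and repeats three steps for $k=0,1,\dots$
\begin{itemize}
\item[\bf 1.] Buy a good $j_k$ which maximizes $\langle g_j,p^k\rangle$.
\item[\bf 2.] Form the average consumption $s^{k+1}=\frac1{k+1}\sum_{l=0}^kg_{j_l}$.
\item[\bf 3.] Let $p^{k+1}$ be the CMM choice probabilities for the utilities $-\sqrt{k+1}\,s^{k+1}$.
\end{itemize}
This is dual averaging \cite{nes09} with the prox-function $Z^*-Z^*(p^0)$. The estimate of the duality gap in \cite[Section 3.3]{mns} uses only the range and the convexity parameter of the prox-function. With $\bar p^k$ the average of $p^0,\dots,p^k$, it reads
\begin{equation}\label{eq:gap}
0\le\max_j\langle g_j,\bar p^k\rangle-\min_is_i^{k+1}\le\frac{c(\Sigma)}{\sqrt{k+1}},\qquad c(\Sigma)=D(\Sigma)+\frac{g_{\max}^2}{\beta(\Sigma)} .
\end{equation}

\begin{corollary}[Consumption cycle with CMM]
As $n\to\infty$, the best constant in (\ref{eq:gap}) is
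\[
\inf_{\Sigma\succ0}c(\Sigma)=g_{\max}\sqrt{(6+o(1))\ln n}.
\]
The infimum over diagonal $\Sigma\succ0$ is of order $g_{\max}\,n^{1/4}$.
\end{corollary}

\begin{proof}
The minimum of $c$ over the positive multiples of $\Sigma$ is $2g_{\max}\sqrt{\kappa(\Sigma)}$. Now apply (\ref{eq:main}) and Example \ref{ex:diag}.
\end{proof}

For the logit model the corresponding constant is $g_{\max}\sqrt{4\ln n}$. Hence, for many qualities and high accuracy, the best CMM needs asymptotically $3/2$ times as many iterations to certify a given gap by (\ref{eq:gap}). This comparison concerns the guarantee (\ref{eq:gap}). The actual gap in a particular economy may be smaller.

\end{document}
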